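# On Convex Optimization, Fat Shattering and Quantum and Parallel Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Srebro & Sridharan (2012) showed that deterministic convex optimization needs at least $n$ oracle calls, where $n$ is a fat-shattering dimension. We extend this bound to randomized, quantum and parallel algorithms. If each quantum query decoheres with probability $\rho$, then $\Omega(\sqrt n+\rho n)$ queries are needed, with a further logarithmic factor when the accuracy is finer than the shattering scale. If the oracle may err by a fixed fraction of the target accuracy, then $\Omega(n/\log n)$ *rounds* are needed, even with polynomially many noiseless quantum queries per round. We give algorithms showing that the dependence on the decoherence rate and on the oracle error is optimal up to logarithmic factors.

## 1 Introduction

Let $f$ be an unknown convex function on a convex set $\mathcal W$, with sub-gradients in a centrally symmetric set $\mathcal X$. We want a $\beta$ sub-optimal point, that is, a $\mathbf w\in\mathcal W$ with
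$$f(\mathbf w)-\inf_{\mathcal W}f\le\beta .$$
Following Nemirovski & Yudin (1983), an algorithm is charged for its calls to an oracle that supplies local information about $f$. Theorem 1 of Srebro & Sridharan (2012) states that a deterministic algorithm needs $\mathrm{fat}_{2\beta}$ calls, where $\mathrm{fat}$ is the fat-shattering dimension of the linear class given by $\mathcal W$ and $\mathcal X$. Bullins *et al.* (2026) recently matched this bound, up to logarithms, for high dimensional $\ell_p/\ell_q$ problems.

The functions used in that proof become easy when queries can be made in parallel or in superposition. On the $n$-dimensional cube at fixed accuracy, where $\mathrm{fat}=n$, the known lower bounds are about $n^{1/3}$ parallel rounds (Nemirovski, 1994; see also Diakonikolas & Guzmán, 2019) and about $\sqrt n$ quantum queries (Chakrabarti *et al.*, 2020, building on Ambainis & Montanaro, 2014). Garg *et al.* (2021) ruled out a quantum speedup on the Euclidean ball, but in dimension about $\beta^{-4}$. Quantum bounds nearly linear in the dimension are known at polynomially small accuracy (Augustino *et al.*, 2026; see also Childs, 2026) and for separation oracles without an interior point (van Apeldoorn *et al.*, 2020).

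We prove two lower bounds, both for arbitrary convex $\mathcal W$ and arbitrary local oracles. Theorem 1 says that if each quantum query is measured with probability $\rho$, then for every $\alpha\ge\beta$ the number of queries is at least a constant times
$$\left(\sqrt{\mathrm{fat}_{2\alpha}}+\rho\,\mathrm{fat}_{2\alpha}\right)\log\frac{e\alpha}{\beta}.$$
Taking $\rho=1$ and $\alpha=\beta$ gives the bound of Srebro and Sridharan, up to a constant, for randomized algorithms. Two cases were essentially known for the cube: classical queries (Braun *et al.*, 2017), and $\rho=0$ with $\alpha=\beta$. What is new is the whole range of $\rho$ and the logarithmic factor for quantum queries.

Theorem 2 says that if the oracle may err by $\eta\le\beta$, then about
$$(\eta/\beta)^2\,\mathrm{fat}_{4\beta}$$
rounds of parallel quantum queries are needed, up to a logarithm. An error of one percent of the target accuracy therefore raises both $n^{1/3}$ and $\sqrt n$ to $n/\log n$.

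Section 2 sets up the models and Section 3 proves the lower bounds. Section 4 gives matching upper bounds and the consequences for learning.

## 2 Oracle-Based Convex Optimization

Let $\mathcal W$ be a convex subset of a real topological vector space $\mathcal B$, and let $\mathcal F$ be a class of convex functions on $\mathcal W$.

**Definition 1.** An oracle $\mathcal O$ is *local* if $\mathcal O(\mathbf w,f)=\mathcal O(\mathbf w,f')$ whenever $f$ and $f'$ agree on a neighborhood of $\mathbf w$.

We encode answers as elements of an abelian group. A quantum algorithm fixes a finite, arbitrarily large set $S\subset\mathcal W$ of possible query points. It has a query register with basis $S$, an answer register and an unlimited workspace. A query is the unitary map
$$|\mathbf w,a\rangle\mapsto|\mathbf w,\,a+\mathcal O(\mathbf w,f)\rangle .$$
Between queries the algorithm applies unitaries that do not depend on $f$. This includes coins and intermediate measurements, which can be deferred. The output $\widehat{\mathbf w}$ is obtained by measuring the query register, and it must be $\beta$ sub-optimal with probability at least $2/3$ for every $f\in\mathcal F$.

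**Definition 2.** At *decoherence rate* $\rho\in[0,1]$, the query register is measured just before each query, independently with probability $\rho$. The algorithm is told when this happens. We write $m_\rho(\beta,\mathcal F)$ for the least sufficient number of queries, over all algorithms and local oracles.

This is a form of the dephasing model of Rosmanis (2023). The usual quantum model is $\rho=0$. Classical randomized algorithms with queries in $S$ are unaffected by the measurement, so they need at least $m_1$ queries.

**Definition 3.** An oracle has *error* $\eta$ if its answer at each $\mathbf w$ is $\mathcal O(\mathbf w,f_{\mathbf w})$ for some $f_{\mathbf w}\in\mathcal F$ with $f-\eta\le f_{\mathbf w}\le f$. The functions $f_{\mathbf w}$ are fixed in advance, and the algorithm must succeed for every choice of them. A *round* consists of $P$ simultaneous quantum queries without decoherence. We write $r_{\eta,P}(\beta,\mathcal F)$ for the least sufficient number of rounds, over all algorithms and local oracles.

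A first order oracle with error $\eta$ returns an affine function that lies below $f$ and is within $\eta$ of it at the query point. This is what one obtains when $f$ is a maximum of affine functions and the maximization is solved to accuracy $\eta$.

### 2.1 Convex Lipschitz Optimization

Let $\mathcal X$ be a centrally symmetric set of continuous linear functionals on $\mathcal B$. The class $\mathcal F_{\rm Lip}=\mathcal F_{\rm Lip}(\mathcal W,\mathcal X)$ consists of the convex functions on $\mathcal W$ that have a sub-gradient in $\mathcal X$ at every point. It contains every finite maximum of affine functions with slopes in $\mathcal X$. We call $\mathcal X$ *balanced* if $t\mathcal X\subset\mathcal X$ for $|t|\le1$. Every convex symmetric set is balanced.

**Example 1** (cube). Let $\mathcal W=[-1,1]^n$ and let $\mathcal X$ be the unit $\ell_1$ ball. The functions are 1-Lipschitz in $\ell_\infty$.

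**Example 2** (coordinate maxima). Let $\mathcal W=[-1,1]^n$ and $\mathcal X=\{t\mathbf e_i:|t|\le1,\ i\in[n]\}$. Grouping the affine minorants of $f$ by coordinate shows that $f(\mathbf w)=\max_i f_i(w_i)$, with each $f_i$ convex and 1-Lipschitz.

**Example 3** (Euclidean case). Both $\mathcal W$ and $\mathcal X$ are the unit $\ell_2$ ball of $\mathbb R^d$.

## 3 Lower Bounds On Oracle Complexity

**Definition 4.** Points $\mathbf x_1,\dots,\mathbf x_n\in\mathcal X$ are $\gamma$-shattered, with thresholds $s_1,\dots,s_n$, if for each $\epsilon\in\{\pm1\}^n$ some $\mathbf w\in\mathcal W$ satisfies $\epsilon_i(\langle\mathbf w,\mathbf x_i\rangle-s_i)>\gamma/2$ for all $i$. The supremum of such $n$ is $\mathrm{fat}_\gamma$.

In Examples 1 and 2, $\mathrm{fat}_\gamma=n$ for $0<\gamma<2$. In general, if the points are $2\alpha$-shattered, then
$$[-\alpha,\alpha]^n\subset\left\{(\langle\mathbf w,\mathbf x_i\rangle-s_i)_{i\le n}:\mathbf w\in\mathcal W\right\}.\tag{1}$$
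Otherwise some linear functional would be larger at a point of the cube than at the images of all $2^n$ witnesses. The witness whose signs match those of the functional rules this out.

**Theorem 1.** *There is a universal $c>0$ such that for any convex $\mathcal W$, any balanced $\mathcal X$, any $\rho\in[0,1]$ and any $\alpha\ge\beta>0$,*
$$m_\rho(\beta,\mathcal F_{\rm Lip})\ \ge\ c\left(\sqrt{\mathrm{fat}_{2\alpha}}+\rho\,\mathrm{fat}_{2\alpha}\right)\log\frac{e\alpha}{\beta}.$$
*For $\alpha=\beta$ it is enough that $\mathcal X$ be centrally symmetric.*

The hard functions follow the nested construction of Nemirovski & Yudin (1983). We measure progress by Fourier weight, as in Zhandry (2019), and reveal bits as in the classical argument of Garg *et al.* (2021). Potentials mixing classical and quantum records were used for other problems by Rosmanis (2023) and Hamoudi *et al.* (2024); see also Ambainis *et al.* (2026).

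*Proof.* Take $n\ge1$ points that are $2\alpha$-shattered. Put $y_i(\mathbf w)=(\langle\mathbf w,\mathbf x_i\rangle-s_i)/\alpha$ and $L=1+\lfloor\log_{16}(\alpha/\beta)\rfloor$. Consider a successful algorithm with $m$ queries.

**Step 1: the functions.** For $k\in[L]$ let
$$r_k=\frac{4^{1-k}}{\sum_{j\le L}4^{1-j}},\qquad t_k=\sum_{k<j\le L}r_j<\frac{r_k}3 .$$
A string $\theta=(\theta_1,\dots,\theta_L)$, with levels $\theta_k\in\{\pm1\}^n$, defines centers $c_1=0$ and $c_{k+1}=c_k+r_k\theta_k$. Set
$$g_k(y)=2^{1-k}\left(\|y-c_{k+1}\|_\infty-t_k\right),\qquad f_\theta(\mathbf w)=\alpha\max_{k\le L}g_k(y(\mathbf w)).$$
The slopes are $\pm2^{1-k}\mathbf x_i$, so $f_\theta\in\mathcal F_{\rm Lip}$. When $L=1$ this uses only symmetry. Since $c_{L+1}\in[-1,1]^n$ and every $g_k(c_{L+1})\le0$, (1) gives $\inf f_\theta\le0$.

The valid thresholds form an open set. By avoiding finitely many hyperplanes, we choose them so that for every $\mathbf w\in S$ and every possible center $c$, the numbers $|y_i(\mathbf w)-c_i|$ are nonzero and distinct.

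Each $\mathbf w\in S$ now defines a *guess* $\hat\theta(\mathbf w)$ recursively by $\hat\theta_k=\mathrm{sign}(y(\mathbf w)-\hat c_k)$, where $\hat c_k$ are the centers of $\hat\theta$. It also orders the $nL$ positions: first by level, and within level $k$ by decreasing $|y_i(\mathbf w)-\hat c_{k,i}|$. We claim the following.

**(a)** The answer at $\mathbf w$ depends on $\theta$ only through the first position, if any, at which $\theta$ differs from $\hat\theta(\mathbf w)$.

**(b)** If $\mathbf w$ is $\beta$ sub-optimal, then $\hat\theta(\mathbf w)=\theta$.

If there is no mismatch, $\theta$ is determined. Suppose the first mismatch is at $(k,i)$. Then $c_k=\hat c_k$, and the functions $g_1,\dots,g_{k-1}$ are determined. So are the terms of $g_k$ up to and including coordinate $i$. Every later coordinate $j$ satisfies
$$|y_j-c_{k+1,j}|\le|y_j-c_{k,j}|+r_k<|y_i-c_{k,i}|+r_k=|y_i-c_{k+1,i}|.$$
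Also $D=\|y-c_{k+1}\|_\infty>r_k>3t_k$, so every later level $k'$ satisfies
$$g_{k'}(y)\le2^{-k}(D+t_k)<2^{1-k}(D-t_k)=g_k(y).$$
All undetermined terms are thus inactive near $\mathbf w$, which proves (a). Claim (b) follows from
$$f_\theta(\mathbf w)>\alpha2^{1-k}(r_k-t_k)\ge\alpha2^{1-L}r_L\ge\alpha16^{1-L}\ge\beta .$$

From now on $\theta$ is uniformly random. We hold it in an extra register, initially in uniform superposition, which controls the queries. For a position $p$, let $X_p$ flip that bit and let $N_p=(I-X_p)/2$. Each $N_p$ is a projection that annihilates the initial state.

**Step 2: the term $\rho nL$.** All operations are diagonal in $\theta$. We may therefore measure bits of $\theta$ during the run without changing the joint law of $(\theta,\widehat{\mathbf w})$. Whenever a query decoheres with outcome $\mathbf w$, we measure the bits not yet measured, in the order given by $\mathbf w$, and stop at the first one that differs from the guess.

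Each history of measurements has an unnormalized state $\Psi$ and a set $U$ of unmeasured positions. Define
$$\Phi=\sum_{\text{histories}}\Big(\sum_{p\in U}\langle\Psi,N_p\Psi\rangle+\frac{nL-|U|}{4}\,\|\Psi\|^2\Big).$$
Initially $\Phi=0$, and the algorithm's own unitaries do not change it. The potential is also additive over the values of the query register.

Fix a history, and let $\psi$ be the component of its state with query point $\mathbf w$. List $U$ as $p_1,p_2,\dots$ in the order given by $\mathbf w$. Let $A_l$ project onto the strings that match the guess at $p_1,\dots,p_l$, with $A_0=I$. Put
$$B_l=A_{l-1}-A_l,\qquad a_l=\|A_l\psi\|^2,\qquad b_l=\|B_l\psi\|^2 .$$
The flip $X_{p_l}$ commutes with $B_j$ for $j<l$ and exchanges the ranges of $A_l$ and $B_l$. Hence
$$\langle\psi,N_{p_l}\psi\rangle=\sum_{j<l}\langle B_j\psi,N_{p_l}B_j\psi\rangle+\frac{a_l+b_l}2-\mathrm{Re}\langle A_l\psi,X_{p_l}B_l\psi\rangle.\tag{2}$$

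By (a), on the range of $B_j$ the query acts on the algorithm's registers alone. The sum in (2) is therefore unchanged by the query, whether or not it decoheres. A coherent query also preserves $a_l$ and $b_l$, so it changes (2) by at most $2\sqrt{a_lb_l}$ in absolute value. A decohered query replaces the last two terms by the charge $(a_l+b_l)/4$, an increase of at most $\sqrt{a_lb_l}-a_l/4$.

Now sum over $l$, $\mathbf w$ and histories, and write $u=\sum a_l$. Since $\sum b_l\le1$, Cauchy–Schwarz shows that one query increases $\Phi$ by at most
$$2(1-\rho)\sqrt u+\rho\left(\sqrt u-u/4\right)\le2\sqrt u-\rho u/4\le4/\rho$$
when $\rho>0$.

Treat the output as one more query that decoheres with certainty. This adds at most $\sqrt u-u/4\le1$. By (b), all bits have then been measured whenever the algorithm succeeds, so $\Phi\ge nL/6$. We conclude that
$$\rho nL\le24m+6,\tag{3}$$
which also holds trivially for $\rho=0$.

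**Step 3: the term $L\sqrt n$.** An algorithm can simulate decoherence, so we may assume $\rho=0$. Let $H_k$ be the sum of the $N_p$ over level $k$. Let $E_k$ project onto the uniform superposition in all levels after $k$. Fix a smooth $\chi:\mathbb R\to[0,1]$, supported in $[-1/4,1/4]$, with $\chi(0)=1$. Define
$$\Gamma_k=\chi(H_k/n)E_k,\qquad\Gamma=\sum_{k\le L}\Gamma_k .$$
Initially $\Gamma$ has expectation $L$.

Let $Q_k$ project onto $\{H_k\le n/4\}$, so that $0\preceq\Gamma_k\preceq Q_k$. In any basis state $|\theta\rangle$ the observable $H_k$ is Binomial$(n,1/2)$. Thus
$$\|Q_k|\theta\rangle\|^2\le\min\{1/2,\ e^{-n/8}\}.\tag{4}$$
By (4), the subspace where $\theta=\hat\theta(\widehat{\mathbf w})$ makes an angle of at least $\pi/4$ with the range of $Q_k$. By (b), the final state is within angle $\arccos\sqrt{2/3}$ of that subspace. The final expectation of $\Gamma$ is therefore at most
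$$L\cos^2\left(\pi/4-\arccos\sqrt{2/3}\right)<0.98L .$$

It remains to bound $\|[\Gamma,O]\|$, where $O$ is the query at a fixed $\mathbf w$. Let $M_j$ project onto the strings whose first mismatch is in level $j$, with $j=L+1$ meaning no mismatch. These projections commute with $O$. The projection $\sum_{j<k}M_j$, and the action of $O$ on its range, depend only on levels before $k$. Hence
$$[\Gamma_k,O]=\sum_{a,a'\ge0}M_{k+a}[\Gamma_k,O]M_{k+a'} .$$

Consider first $a=a'=0$. On the range of $M_k$, the query agrees with a unitary $O_k$ controlled only by the first mismatch within level $k$. Applying (2) to these $n$ bits gives
$$\|[H_k,O_k]\|=\|O_k^*H_kO_k-H_k\|\le2\sqrt n .$$
Write $\chi(x)=\int\hat\chi(t)e^{itx}dt$ and use $\|[e^{itH},O_k]\|\le|t|\,\|[H,O_k]\|$. Since $E_k$ commutes with $O_k$, the term has norm at most $C_\chi/\sqrt n$, where $C_\chi=2\int|t\hat\chi(t)|\,dt$.

For $a\ge1$, the strings in the range of $M_{k+a}$ are fixed in levels $k,\dots,k+a-1$. By (4),
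$$\|\Gamma_k^{1/2}M_{k+a}\|\le\gamma_a:=e^{-n/16}\,2^{-(a-1)/2}.$$
With $\gamma_0=1$, each remaining term has norm at most $2\gamma_a\gamma_{a'}$.

For fixed $(a,a')$, the terms with different $k$ have orthogonal domains and orthogonal ranges. The norm of their sum is then the largest of their norms. Consequently
$$\|[\Gamma,O]\|\le\frac{C_\chi}{\sqrt n}+2\Big(\big(\textstyle\sum_a\gamma_a\big)^2-1\Big)\le\frac{C}{\sqrt n}$$
for a universal $C$. Each query changes the expectation of $\Gamma$ by at most this amount, so $m\ge L\sqrt n/(50C)$.

In particular $m\ge1$, and (3) gives $m\ge\rho nL/30$. The two bounds together prove the theorem. □

### 3.1 Inexact Oracles and Parallel Queries

With an inexact oracle, a nearly linear bound holds without any decoherence, and it applies to rounds. It also extends to the sequential dimension of Rakhlin *et al.* (2010). That dimension, $\mathrm{sfat}_\gamma$, is defined as in Definition 4 with a non-strict inequality, except that $\mathbf x_t$ and $s_t$ may depend on $\epsilon_1,\dots,\epsilon_{t-1}$.

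**Theorem 2.** *Let $\mathcal W$ be convex, let $\mathcal X$ be convex and centrally symmetric, and let $0<\eta\le\beta$. For every $P\ge1$ and every integer $1\le n\le\mathrm{fat}_{4\beta}$,*
$$r_{\eta,P}(\beta,\mathcal F_{\rm Lip})\ \ge\ \left\lfloor\frac{(\eta/\beta)^2\,n}{300\ln(32Pn^3)}\right\rfloor .$$
*If $|\langle\mathbf w,\mathbf x\rangle|\le1$ on $\mathcal W\times\mathcal X$, the same bound with $\eta^2$ in place of $(\eta/\beta)^2$ holds for every $1\le n\le\mathrm{sfat}_{4\beta}$.*

As in Nemirovski (1994) and Garg *et al.* (2021), we build a chain of affine functions that can only be discovered in order. Those constructions separate the functions by offsets, which accumulate and limit the length of the chain. Here the oracle error enforces the order, and no offsets are needed.

*Proof.* We treat both cases together. Write $z_t(\epsilon,\mathbf w)=s_t-\langle\mathbf w,\mathbf x_t\rangle$, which depends on $\epsilon$ only through $\epsilon_1,\dots,\epsilon_{t-1}$. Put
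$$\omega(\mathbf w)=\max_{t,\epsilon}|z_t(\epsilon,\mathbf w)| .$$
For each $\epsilon$ there is a $\mathbf u\in\mathcal W$ with $\epsilon_tz_t(\epsilon,\mathbf u)\le-2\beta$ for all $t$ and $\omega(\mathbf u)\le B$. In the first case (1) gives this with $B=2\beta$. In the second case the thresholds lie in $[-1,1]$ and $\beta\le1/2$, so we take $B=2$. Set
$$\kappa=\frac{\eta}{6B},\qquad b=\left\lceil2\kappa^{-2}\ln(32Pn^3)\right\rceil,\qquad k=\lfloor n/b\rfloor .$$
The number $k$ is at least the stated bound. We assume $k\ge1$ and show that fewer than $k$ rounds do not suffice.

**The function.** Draw $\epsilon$ uniformly, and for $j\in[k]$ define
$$\ell_j(\mathbf w)=\frac1b\sum_{t=(j-1)b+1}^{jb}\epsilon_tz_t(\epsilon,\mathbf w),\qquad f^j=\max\{\omega-2B,\ \ell_1,\dots,\ell_j\}.$$
Each $f^j$ lies in $\mathcal F_{\rm Lip}$ and depends only on the first $j$ blocks of signs. The objective is $f=f^k$, and $\inf f\le-2\beta$.

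Call $\ell_j$ *small* at $\mathbf w$ if $|\ell_j(\mathbf w)|\le\kappa\omega(\mathbf w)$. For fixed $\mathbf w$ and any values of the earlier blocks, Azuma's inequality shows that $\ell_j$ fails to be small with probability at most
$$2e^{-b\kappa^2/2}\le\delta:=\frac1{16Pn^3}.$$

**The oracle.** Let $J(\mathbf w)$ be the least $j\in[k]$ such that $\ell_j,\dots,\ell_k$ are all small at $\mathbf w$, and let $J(\mathbf w)=k$ if there is none. We claim that
$$f^{J(\mathbf w)}(\mathbf w)>f(\mathbf w)-\eta.\tag{5}$$
This is clear if $J=k$. Otherwise, at the point $\mathbf w$,
$$f\le\max\{f^J,\kappa\omega\},\qquad f^J\ge\max\{\omega-2B,-\kappa\omega\}.$$
If $\omega\ge3B$, then $\omega-2B\ge\kappa\omega$ and so $f=f^J$. If $\omega<3B$, then $f-f^J\le2\kappa\omega<\eta$. This proves (5).

Take $f_{\mathbf w}=\max\{f^{J(\mathbf w)},f-\eta\}$, which is allowed by Definition 3. By (5) it agrees with $f^{J(\mathbf w)}$ near $\mathbf w$. The answer at $\mathbf w$ is therefore $\mathcal O(\mathbf w,f^{J(\mathbf w)})$.

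**The algorithm cannot skip ahead.** We use the hybrid argument of Bennett *et al.* (1997). Let $J_j(\mathbf w)$ be the least $i\le j$ such that $\ell_i,\dots,\ell_{j-1}$ are all small at $\mathbf w$. Consider a modified run in which round $j$ receives the answers $\mathcal O(\mathbf w,f^{J_j(\mathbf w)})$. These answers depend only on the first $j$ blocks. They equal the true answers wherever $\ell_j,\dots,\ell_k$ are all small.

The state $\Psi_j$ entering round $j$ of the modified run depends only on the first $j-1$ blocks. Let $O$ and $O_j$ be the true and modified query operators for that round. A union bound over the $P$ points and the remaining blocks gives
$$\mathbb E\|(O-O_j)\Psi_j\|^2\le4Pk\delta .$$
By telescoping, the expected distance between the two final states is at most $2k\sqrt{Pk\delta}\le1/2$. The two success probabilities therefore differ by at most $1/2$.

The output of the modified run is independent of block $k$. So with probability at least $1-\delta$, the function $\ell_k$ is small there. In that case
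$$f(\widehat{\mathbf w})\ge\max\{\omega-2B,-\kappa\omega\}\ge-2\kappa B=-\eta/3>\inf f+\beta .$$
Averaged over $\epsilon$, the true run thus succeeds with probability at most $\delta+1/2<2/3$. □

In Example 3 with $\eta=\beta/100$ and $P$ polynomial in $d$, the theorem gives $\min\{d,\beta^{-2}\}$ rounds, up to a logarithm. The sub-gradient and center of gravity methods tolerate this error and nearly attain the bound with one classical query per round. With such an oracle there is no polynomial quantum or parallel speedup in any dimension.

## 4 Matching Upper Bounds and Learning

The next two theorems, proved in the appendix, show that neither trade-off can be improved by more than logarithmic factors.

**Theorem 3.** *In Example 2, for all $\rho\in[0,1]$ and $0<\beta<1$, function values suffice to achieve*
$$m_\rho(\beta,\mathcal F_{\rm Lip})\le C\left(\sqrt n+\rho n\right)\log\frac e\beta\cdot\log\left(2+\rho^2n+\log\frac1\beta\right),$$
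*where $C$ is universal.*

Theorem 1 gives the same expression without the last factor.

**Theorem 4.** *In Example 1, fix $0<\beta<1/2$. There is a constant $C_\beta$ such that for $n^{-1/3}\le\eta\le\beta/128$, a classical randomized first order algorithm with $P=\lceil C_\beta n^3\rceil$ achieves*
$$r_{\eta,P}(\beta,\mathcal F_{\rm Lip})\le C_\beta\,\eta^2n\log n .$$

Together with Theorem 2, this determines the number of rounds on the cube as $\eta^2n$, up to logarithms, throughout this range of $\eta$. It is the same for classical and quantum algorithms. At $\eta=n^{-1/3}$ it meets Nemirovski's $n^{1/3}$ bound for exact oracles.

Through online learning, the sequential part of Theorem 2 rules out speedups at fixed accuracy in every geometry.

**Corollary 5.** *Let $\mathcal W,\mathcal X\subset\mathbb R^d$ be compact and convex, with $\mathcal X$ centrally symmetric and $|\langle\mathbf w,\mathbf x\rangle|\le1$. Let $0<\eta\le\beta\le1$ and suppose $r_{\eta,P}(\beta,\mathcal F_{\rm Lip})\le T$, where $T\ge1$. Then a deterministic algorithm finds an $O(\beta)$ sub-optimal point with*
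$$O\left(\frac{T\log^2(2PT/\eta)}{\beta^2\eta^2}\right)$$
*single queries to a first order oracle with error $\eta$.*

*Proof.* Theorem 2 gives $\mathrm{sfat}_{4\beta}=O(T\eta^{-2}\log(2PT/\eta))$. Rakhlin *et al.* (2010) bound minimax regret by sequential Rademacher complexity, and the latter by $\mathrm{sfat}$. For $N$ linear losses from $\mathcal X$, their bounds give a strategy on $\mathcal W$ with average regret
$$O\left(\gamma+\sqrt{\mathrm{sfat}_\gamma\log(2eN/\gamma)/N}\right).$$
Playing the mean action makes the strategy deterministic. Run it with $\gamma=4\beta$ on the slopes returned by the oracle. The average query point has sub-optimality at most $\eta$ plus the average regret, which is $O(\beta)$ for the stated $N$. □

The link to statistical learning also extends. Suppose that $\rho>0$ and $m_\rho(\beta,\mathcal F_{\rm Lip})\le(V/\beta)^q$ for all $\beta$. Theorem 1 then gives $\mathrm{fat}_{2\beta}\le(V/\beta)^q/(c\rho)$. Corollary 4 of Srebro & Sridharan (2012) uses oracle complexity only through such an inequality. Its sample bounds therefore follow from a noisy quantum optimizer as well, with $V(c\rho)^{-1/q}$ in place of $V$.

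## 5 Discussion

The fat-shattering dimension limits quantum and parallel optimization too. A constant decoherence rate keeps the number of queries linear in it, and a constant relative oracle error keeps even the number of rounds nearly linear.

Several questions are not settled here. The set $\mathcal X$ in Theorem 3 is not convex, so we do not determine the complexity of Example 1 with exact, noiseless quantum queries. Theorem 4 matches Theorem 2 in $n$ and $\eta$ but not in $\beta$, and it uses many queries per round. For a single quantum query per round, a better lower bound in terms of $\eta$ may hold.

## Appendix

*Proof of Theorem 3.* We use the group testing theorem of Belovs (2015): an unknown $A\subset[g]$ can be found with probability $0.9$ using $O(\sqrt g)$ quantum queries of the form "does $T$ meet $A$?". Garg *et al.* (2021) applied it to the functions $\max_i\pm w_i$.

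Let $f^*=\min f$ and $J_i(u)=\{t\in[-1,1]:f_i(t)\le u\}$. We maintain a level $u>f^*$, a point $\mathbf w$ with $f(\mathbf w)\le u$, and intervals $I_i\supset J_i(u)$ with $|I_i|\le3|J_i(u)|$. Initially $\mathbf w=0$, $u=f(0)+1$ and $I_i=J_i(u)=[-1,1]$, so $u-f^*\le2$.

Given points $a_i\in I_i$, let $A=\{i:f_i(a_i)>u\}$. Replacing $w_i$ by $a_i$ for $i\in T$ makes $f$ exceed $u$ exactly when $T$ meets $A$. A group test thus costs two value queries, the second to erase the value.

In each stage, place 13 equally spaced points on every $I_i$, including its endpoints. Their spacing is at most $|J_i(u)|/4$. Thirteen group testing problems determine which points lie in $J_i(u)$. Let $I_i'$ be the hull of those points, extended by one spacing on each side and intersected with $I_i$. Then $J_i(u)\subset I_i'$ and $|I_i'|\le\frac32|J_i(u)|$.

The midpoint $w_i'$ of $I_i'$ lies in $J_i(u)$, at distance at least $\frac38|J_i(u)|$ from both ends. Some point of $J_i(u)$ has $f_i\le f^*$, so convexity gives
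$$f(\mathbf w')-f^*\le\tfrac58(u-f^*).$$
Put $u'=(u+f(\mathbf w'))/2$. By convexity $J_i(u')\supset(J_i(u)+w_i')/2$, so the invariant holds for $u'$, $\mathbf w'$ and $I_i'$. Since $u'-f^*\le\frac{13}{16}(u-f^*)$, we need $O(\log(e/\beta))$ stages. Only finitely many query points can arise.

To handle decoherence, let $C_0\sqrt g$ bound the number of value queries for a group of size $g$. Split the coordinates into groups of size at most
$$g=\min\{n,\lfloor(10C_0\rho)^{-2}\rfloor\},$$
with $g=n$ if $\rho=0$. If $g=0$, test the coordinates classically, one at a time.

A run on one group meets no decoherence with probability at least $0.9$, so it is correct with probability at least $0.8$. One run on every group costs $O(\sqrt n+\rho n)$ queries. There are $O((1+\rho^2n)\log(e/\beta))$ group problems in all. Repeating each a logarithmic number of times and taking the majority answer makes all of them correct with probability $2/3$. □

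*Proof of Theorem 4.* We use the Gaussian importance sampling of Bubeck *et al.* (2019) inside a level method in the style of Lan (2015). The amount of acceleration is limited according to the oracle error, a trade-off studied for smooth problems by Devolder *et al.* (2014).

Subtract the value returned at the origin, so that $|f|\le2$. Querying the point nearest to $\xi\in\mathcal W$ in a grid of spacing at most $\eta$ gives an affine function $\ell_\xi\le f$ with $\ell_\xi(\xi)\ge f(\xi)-2\eta$. It is 1-Lipschitz in $\ell_\infty$, and $|\ell_\xi|\le5$ on $\mathcal W$.

Put $\kappa=\beta/16$, $\mathcal W'=(1-\kappa)\mathcal W$ and $\sigma=\kappa/\sqrt{2\ln(4n/\kappa)}$. For $\zeta\sim N(0,\sigma^2I)$ and $x\in\mathcal W'$, define
$$F(x)=\mathbb E\left[f(x+\zeta)\,\mathbf 1\{\|\zeta\|_\infty\le\kappa\}\right].$$
The indicator vanishes with probability at most $\kappa/2$. So $F$ is convex and 1-Lipschitz, with $|F|\le2$, $|F-f|\le2\kappa$ and $\min F\le\min f+3\kappa$.

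**One round.** Given $y_0\in\mathcal W'$, let $D=\{y\in\mathcal W':\|y-y_0\|_2\le\sigma\}$. We construct a convex function $\widehat F$ with
$$\widehat F\le F\ \text{ on }\mathcal W',\qquad\widehat F\ge F-8\eta\ \text{ on }D.\tag{6}$$
Draw $\xi\sim N(y_0,\sigma^2I)$, and obtain $\ell_\xi$ if $\xi\in\mathcal W$. For $y\in D$, let $R_y$ be the density ratio of $N(y,\sigma^2I)$ to $N(y_0,\sigma^2I)$. Define the affine function
$$A_y(x)=R_y(\xi)\,\mathbf 1\{R_y(\xi)\le15/\eta,\ \|\xi-y\|_\infty\le\kappa\}\ \ell_\xi(x+\xi-y).$$
Under $N(y,\sigma^2I)$ the ratio $R_y$ has mean at most $e$. By Markov's inequality, its truncation changes $\mathbb EA_y$ by at most $5e\eta/15<\eta$ on $\mathcal W'$. Hence
$$\mathbb EA_y\le F+\eta\ \text{ on }\mathcal W',\qquad\mathbb EA_y(y)\ge F(y)-3\eta .$$
Moreover $\mathbb EA_y$ is 1-Lipschitz, and $|A_y|\le75/\eta$ on $\mathcal W'$.

Take an $\eta$-net of $D$ in $\ell_\infty$, of size at most $(3/\eta)^n$. Let $\bar A_y$ be the average of $A_y$ over $O(\eta^{-4}(n\log n+\log(1/\delta)))$ independent samples. Apply Hoeffding's inequality for each net point $y$ and each vertex of $\mathcal W'$. With probability $1-\delta$, we get $|\bar A_y-\mathbb EA_y|\le\eta$ on all of $\mathcal W'$ for every net point. Then $\widehat F=\max_y\bar A_y-2\eta$, with the maximum over the net, satisfies (6).

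**The iteration.** Suppose we know $v$ with $\min F\le v\le\min F+\kappa$. Put $\gamma=8\eta/\kappa\le1$. Start from $x=z=0$ and $U=2$. We maintain $F(x)\le U$. In each round, build $\widehat F$ around $y_0=(1-\gamma)x+\gamma z$, and let $z^+$ be the Euclidean projection of $z$ onto
$$K=\left\{z'\in\mathcal W':\widehat F((1-\gamma)x+\gamma z')\le(1-\gamma)U+\gamma v\right\}.$$
Call the round *short* if $\|z^+-z\|_2\le\sigma/\gamma$. In a short round, set
$$x\leftarrow(1-\gamma)x+\gamma z^+,\qquad U\leftarrow(1-\gamma)U+\gamma(v+\kappa).$$
The new $x$ lies in $D$ and $\gamma\kappa=8\eta$, so (6) preserves $F(x)\le U$. In every round, set $z\leftarrow z^+$.

By convexity and (6), a minimizer $x^*$ of $F$ always lies in $K$. Therefore
$$\|z^+-x^*\|_2^2\le\|z-x^*\|_2^2-\|z^+-z\|_2^2 ,$$
and at most $n\gamma^2/\sigma^2$ rounds are not short. After $\lceil\gamma^{-1}\ln(4/\kappa)\rceil$ short rounds we have $U\le v+2\kappa$, and so $f(x)\le\min f+8\kappa$. The total number of rounds is $O_\beta(\eta^2n\log n+1/\eta)$, and $1/\eta\le\eta^2n$ by assumption.

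Finally, run this procedure in parallel, for that many rounds, for every $v$ in a grid of spacing $\kappa$ in $[-2,3]$. Stop a run if its set $K$ becomes empty. One more round selects the output with the smallest reported value, which loses at most $\eta$, and $8\kappa+\eta\le\beta$. Choose $\delta$ so that (6) holds in all rounds of the correct run with probability $2/3$. Since $\eta\ge n^{-1/3}$, each round uses $O_\beta(n^3)$ queries. □
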